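\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}
\newcommand{\hU}{\widehat U}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal consumption and life insurance under shortfall aversion, a drawdown constraint and age-dependent or hedgeable stochastic mortality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the consumption, investment and life insurance problem of an agent with shortfall averse power utility and a drawdown constraint on consumption. The horizon is finite or infinite, and the force of mortality is a general process adapted to the market filtration. The market is complete and Brownian, the interest rate and the market price of risk are constant, and insurance is fairly priced. We find the exact condition for the value to be finite. Under this condition the optimal strategy is unique and raises the consumption peak at a single threshold process, although the problem is not concave in general. For deterministic mortality, we characterize the threshold by an integral equation and obtain the controls in feedback form. For constant mortality, our result corrects the main theorem of Li, Yu and Zhang, whose strategy turns out to be strictly suboptimal.
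\end{abstract}

\section{Introduction}

Richard \cite{Richard} added an uncertain lifetime and life insurance to the consumption and investment model of Merton \cite{Merton}. With time separable utility, the resulting problem can be solved for a general lifetime distribution; see also Pliska and Ye \cite{PY}. Ageing is harder to handle when the agent takes irreversible decisions, because the free boundaries then move with time. Ferrari and Zhu \cite{FZ}, for instance, study retirement under the Gompertz law.

Raising consumption to a new peak is such a decision. Dybvig \cite{Dyb} forbids any later decline, and Arun \cite{Arun} forbids a decline below a fraction of the peak. For time separable utility, this drawdown constraint is treated on a finite horizon by Jeon and Oh \cite{JO}, Chen et al.\ \cite{CLYY} and Guan et al.\ \cite{GGZL}, and in incomplete markets by Tanana \cite{Tanana}. All of these problems are concave. Guasoni et al.\ \cite{GHR} and Deng et al.\ \cite{DLPY} let the peak enter the utility itself. The shortfall aversion preference of \cite{GHR} divides consumption by the power $\alpha$ of its peak.

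Two papers are closest to ours. Li, Yu and Zhang \cite{LYZ} combine shortfall aversion, the drawdown constraint and life insurance. They assume an exponential lifetime, a discount rate equal to the interest rate, relative risk aversions below one and further parameter restrictions, and they leave the finite horizon as an open problem. As in \cite{GHR}, their agent raises the peak when a normalized marginal utility of wealth falls to $1-\alpha$. Kim and Wong \cite{KW} recently discovered that the rule of \cite{GHR} is myopic and suboptimal. Using duality and optimal stopping, they find the optimal rule for a broad class of utilities. Their model has an infinite horizon, a constant discount rate and no mortality, so each stopping problem has a constant boundary.

In this paper, we solve the problem of \cite{LYZ} when the force of mortality is time dependent, or random and hedgeable with the traded assets. It need not be Markovian, monotone or continuous. We keep fair insurance and a complete market with constant interest rate and market price of risk. The horizon may be finite, the discount rate is any positive number, and the relative risk aversions are any positive numbers other than one. Theorem \ref{thm:main} gives a necessary and sufficient condition for a finite value and, under this condition, the unique optimal strategy. The peak is raised at a threshold process $z^*\le1-\alpha$, which increases with the force of mortality. For deterministic mortality, $z^*$ is continuous, lies strictly below $1-\alpha$ and is determined by an integral equation (Proposition \ref{prop:det}), and the controls have a feedback form (Theorem \ref{thm:feedback}). This settles the finite horizon problem of \cite{LYZ}. It also shows that the main theorem of \cite{LYZ} has the defect found in \cite{KW} (Corollary \ref{cor:LYZ}).

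The main difficulty is the lack of concavity. As in \cite{BK,KW}, we attach a stopping problem to each level of the peak. The optimal stopping times define a strategy only if they are ordered in the level. In concave problems this follows by comparing payoffs path by path, which underlies the theory of Bank and El Karoui \cite{BEK} and Riedel and Su \cite{RS}. Without concavity the optimal policy can have a different form; see De Angelis et al.\ \cite{DFM}. For the risk aversions of \cite{LYZ}, the pathwise comparison fails, and no rescaling of the peak restores it (Remark \ref{rem:nonconcave}). We show that, at the states where stopping can be optimal, the comparison still holds in expectation up to every stopping time and under every nonincreasing survival process (Lemma \ref{lem:key}).

Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:num} gives numerical values of the threshold, and Section \ref{sec:concl} concludes. The proofs are in Section \ref{sec:proofs}.

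\section{Model Setup and Problem Formulation}\label{sec:model}

\subsection{Market Model}

Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $B$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. A bank account pays the rate $r>0$, and $d$ risky assets follow
\[
dS_t=\mathrm{diag}(S_t)\big(r\one\,dt+\sigma_t(dB_t+\theta\,dt)\big).
\]
The matrix $\sigma_t$ is invertible, progressively measurable and locally square integrable, and $\theta\in\mathbb R^d\setminus\{0\}$ is constant. Put $\kappa=|\theta|$ and $W=\theta^\top B/\kappa$.

Fix $T\in(0,\infty]$. The force of mortality is a progressively measurable process $\lambda\ge0$ with $\int_0^t\lambda_sds<\infty$ for $t<T$. If $T=\infty$, we assume $\int_0^\infty\lambda_sds=\infty$. Planning ends at the time $\zeta$, the earlier of death and $T$, where
\[
\PP(\zeta>t\,|\,\mathcal F_\infty)=G_t:=e^{-\int_0^t\lambda_sds}\quad(t<T),\qquad G_t:=0\quad(t\ge T).
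\]
With $F=1-G$, the measure $dF$ has total mass one. It has the density $\lambda G$ on $[0,T)$, and an atom $G_{T-}$ at $T$ if $T<\infty$.

The agent chooses a consumption rate $c\ge0$, amounts $\pi$ in the risky assets, and a bequest $b\ge0$. She pays the fair premium $\lambda_t(b_t-X_t)$, which may be negative. Her wealth satisfies
\begin{equation}\label{eq:wealth}
dX_t=\big((r+\lambda_t)X_t+\pi_t^\top\sigma_t\theta-c_t-\lambda_tb_t\big)dt+\pi_t^\top\sigma_tdB_t,\qquad X_0=x.
\end{equation}
If $T<\infty$ and $G_{T-}>0$, she bequeaths $b_T=X_{T-}$ at $T$. Given $h>0$, the consumption peak is $H_t=h\vee\sup_{s\le t}c_s$. The set $\mathcal A(x,h)$ consists of the progressively measurable triples $(c,\pi,b)$ such that, for all $t<T$,
\[
\int_0^t\big(c_s+\lambda_sb_s+|\sigma_s^\top\pi_s|^2\big)ds<\infty,\qquad X_t\ge0,\qquad H_t<\infty,\qquad c_t\ge\nu H_t.
\]
The last condition is the drawdown constraint, with a fixed $\nu\in[0,1]$.

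\subsection{Shortfall Aversion Preference and Control Problem}

Let $\alpha\in(0,1)$, $K>0$, $\rho>0$ and $\gamma_1,\gamma_2\in(-\infty,1)\setminus\{0\}$. Define
\[
U(c,h)=\frac1{\gamma_1}\Big(\frac{c}{h^\alpha}\Big)^{\gamma_1}\quad(c\le h),\qquad V(b)=K\frac{b^{\gamma_2}}{\gamma_2}.
\]
The value function is $u(x,h)=\sup_{\mathcal A(x,h)}J(c,b)$, where
\[
J(c,b)=\E\int_0^Te^{-\rho t}G_tU(c_t,H_t)\,dt+\E\int e^{-\rho t}V(b_t)\,dF_t
\]
and $\infty-\infty=-\infty$. The model of \cite{LYZ} has $d=1$, constant $\sigma$ and $\lambda$, $T=\infty$, $\rho=r$ and $\nu,\gamma_1,\gamma_2\in(0,1)$. We use the notation
\begin{gather*}
\gamma_0=(1-\alpha)\gamma_1,\qquad \beta_i=\frac{\gamma_i}{\gamma_i-1}\quad(i=0,1,2),\qquad \bar z=1-\alpha,\\
D_t=e^{-\rho t}G_t,\qquad Y_t=e^{(\rho-r-\kappa^2/2)t-\kappa W_t},\qquad M_t=D_tY_t.
\end{gather*}

We recall the static form of the budget constraint \cite{CH}. By \eqref{eq:wealth},
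\[
M_tX_t+\int_0^tM_s(c_s+\lambda_sb_s)ds=x+\int_0^tM_s(\sigma_s^\top\pi_s-X_s\theta)^\top dB_s .
\]
This nonnegative local martingale converges as $t\uparrow T$. Hence $b_T$ is well defined, and
\begin{equation}\label{eq:budget}
\K(c,b):=\E\int_0^TM_tc_t\,dt+\E\int e^{-\rho t}Y_tb_t\,dF_t\le x.
\end{equation}
Conversely, suppose that $\K(c,b)=x$. By martingale representation, exactly one portfolio finances $(c,b)$ with nonnegative wealth, and
\begin{equation}\label{eq:X}
M_tX_t=\E_t\Big[\int_t^TM_sc_s\,ds+\int_{(t,T]}e^{-\rho s}Y_sb_s\,dF_s\Big].
\end{equation}
Let $a=\E\int_0^TM_tdt\le1/r$ be the price of a life annuity. There is no admissible strategy if $x<\nu ha$, and $x=\nu ha$ forces $c=\nu h$ and $b=0$. We therefore take $x>\nu ha$. Note also that $\E\int e^{-\rho t}Y_t\,dF_t\le1$ by optional sampling.

\section{Main Results}\label{sec:main}

\subsection{The Dual Problem and the HJB Equation}

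For $y,h>0$, let $\tU(y,h)=\max_{\nu h\le c\le h}\{U(c,h)-cy\}$ and $\tV(y)=\max_{b\ge0}\{V(b)-by\}=-K^{1-\beta_2}y^{\beta_2}/\beta_2$. With $z=yh^{1-\gamma_0}$, the unique maximizers are
\[
c^\dag(y,h)=h\min\big\{1,\max\{\nu,z^{\beta_1-1}\}\big\},\qquad b^\dag(y)=(y/K)^{\beta_2-1}.
\]
The function $\tU$ is $C^1$, with $\tU_y=-c^\dag$ and
\begin{equation}\label{eq:f}
\tU_h(y,h)=-h^{\gamma_0-1}f(z),\qquad
f(z):=\begin{cases}
z-\bar z,&0<z\le1,\\
\alpha z^{\beta_1},&1\le z\le\nu^{\gamma_1-1},\\
\nu z-\bar z\nu^{\gamma_1},&z\ge\nu^{\gamma_1-1}.
\end{cases}
\end{equation}
The last branch is absent if $\nu=0$. The function $f$ is Lipschitz and positive exactly on $(\bar z,\infty)$. Since $f'\le1$, it satisfies $-\bar z\le f(z)\le z-\bar z$.

The generator of $Y$ is $\LL=\frac{\kappa^2}2y^2\partial_{yy}+(\rho-r)y\partial_y$, and $\E Y_t^\eta=e^{\psi(\eta)t}$ with $\psi(\eta)=\frac{\kappa^2}2\eta(\eta-1)+(\rho-r)\eta$. For $l\ge0$, let $r_1(l)>1$ and $r_2(l)<0$ be the roots of $\psi(\eta)=\rho+l$. Put
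\[
C_0=\frac{r_1(0)}{r_1(0)-1}=\frac\rho r\Big(1-\frac1{r_2(0)}\Big),\qquad \underline z=\frac{\bar z}{C_0}.
\]

Given a multiplier $y$ for \eqref{eq:budget}, the dual problem is to maximize
\begin{equation}\label{eq:Gamma}
\Gamma_y(H)=\E\int_0^TD_t\tU(yY_t,H_t)\,dt
\end{equation}
over finite, adapted, nondecreasing processes $H\ge h$. When $\lambda$ is deterministic, the HJB equation for the dual value $v$, including the bequest, reads
\begin{equation}\label{eq:HJB}
\max\big\{v_t+\LL v-(\rho+\lambda_t)v+\tU+\lambda_t\tV,\ v_h\big\}=0.
\end{equation}
For general $\lambda$ we work directly with \eqref{eq:Gamma}. By \eqref{eq:f}, keeping the peak below a level $\ell$ earns a reward proportional to $D_tf(kY_t)$, where $k=y\ell^{1-\gamma_0}$. This leads to the stopping problems
\begin{equation}\label{eq:Phi}
\Phi_t^k=\esssup_{t\le\tau\le T}\ \E_t\int_t^\tau D_sf(kY_s)\,ds,\qquad k>0.
\end{equation}

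\begin{remark}\label{rem:nonconcave}
Let $0<\gamma_1<1$ and $\nu<1$. Then $f$ is strictly decreasing on its middle branch, so the rewards in \eqref{eq:Phi} are not monotone in $k$. Moreover, no smooth change of the variable $h$ makes $\tU(y,\cdot)$ concave for all $y$. Otherwise there would be a function $w>0$ such that $w(\ell)f(y\ell^{1-\gamma_0})$ is nondecreasing in $\ell$ for every $y$. Letting $y\downarrow0$ shows that $w$ is nonincreasing, and the middle branch then gives a contradiction.
\end{remark}

\subsection{The Threshold Process and the Verification Theorem}

\begin{proposition}\label{prop:threshold}
The field $\Phi_t^k$ has a version that is continuous in $(t,k)\in[0,T)\times(0,\infty)$, and the following statements hold.
\begin{itemize}
\item[(i)] There is a predictable process $z^*$, with upper semicontinuous paths and values in $[\underline z,\bar z]$, such that almost surely
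\[
\big\{z\in(0,\bar z]:\Phi_t^{z/Y_t}=0\big\}=(0,z_t^*]\qquad\text{for all }t<T.
\]
\item[(ii)] The time $\tau_k=\inf\{t<T:kY_t\le z_t^*\}\wedge T$ is optimal for $\Phi_0^k$. Every optimal $\tau$ satisfies $\tau_k\le\tau\le\tau_{k'}$ a.s.\ for all $k'>k$.
\item[(iii)] Replacing $(\lambda,T)$ by $(\lambda',T')$ with $T'\le T$ and $\lambda'\ge\lambda$ does not decrease $z^*$ on $[0,T')$.
\end{itemize}
\end{proposition}
\begin{proof}See Section \ref{sec:pf-threshold}.\end{proof}

The process $z^*$ does not depend on $x$, $h$ or the bequest motive. For $y>0$, define
\begin{equation}\label{eq:policy}
H_t^y=h\vee\max_{s\le t}\Big(\frac{z_s^*}{yY_s}\Big)^{\frac1{1-\gamma_0}},\qquad c_t^y=c^\dag(yY_t,H_t^y),\qquad b_t^y=b^\dag(yY_t).
\end{equation}

\noindent\textbf{Assumption (A).} $\displaystyle\E\int_0^TD_tY_t^{\beta_0}dt<\infty$ and $\displaystyle\E\int e^{-\rho t}Y_t^{\beta_2}dF_t<\infty$.

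\begin{theorem}[Verification Theorem]\label{thm:main}
In the model of Section \ref{sec:model}, let $h>0$ and $x>\nu ha$.
\begin{itemize}
\item[(i)] The value $u(x,h)$ is finite if Assumption (A) holds, and equals $+\infty$ otherwise.
\item[(ii)] Under Assumption (A), there is a unique $y^*>0$ with $\K(c^{y^*},b^{y^*})=x$. The pair $(c^*,b^*)=(c^{y^*},b^{y^*})$, financed as in \eqref{eq:X}, is optimal, and its peak process is $H^*=H^{y^*}$. The optimal $c,H,\pi$ are unique $dt\,d\PP$-a.e., and the optimal $b$ is unique $dF\,d\PP$-a.e.
\item[(iii)] Under Assumption (A), the function $v(y,h)=\Gamma_y(H^y)+\E\int e^{-\rho t}\tV(yY_t)dF_t$ is strictly convex and $C^1$ in $y$. Moreover,
\[
-v_y(y,h)=\K(c^y,b^y),\qquad u(x,h)=\min_{y>0}\{v(y,h)+xy\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{sec:pf-main}.\end{proof}

\begin{remark}
Assumption (A) always holds if $T<\infty$, since $\sup_{t\le T}Y_t^\eta$ is integrable for every $\eta$. It holds if $\gamma_1,\gamma_2<0$, since then $Y^{\beta_i}\le1+Y$. It also holds if $\lambda$ is deterministic and tends to infinity, as under the Gompertz--Makeham law, since $F$ then has all exponential moments.
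\end{remark}

\subsection{Optimal Feedback Controls}

In this subsection $\lambda$ is deterministic. An agent who is alive at time $t$ faces the problem of Section \ref{sec:model} with the data $(\lambda_{t+\cdot},T-t)$. We write $v(t,y,h)$ and $a(t)$ for her dual value and annuity price.

\begin{proposition}\label{prop:det}
If $\lambda$ is deterministic, then so is $z_t^*=z^*(t)$, and the following statements hold.
\begin{itemize}
\item[(i)] The function $z^*$ is continuous and $z^*<\bar z$ on $[0,T)$. It is locally Lipschitz if $\lambda$ is locally bounded.
\item[(ii)] It is the only continuous function $w:[0,T)\to(0,\bar z]$ such that
\begin{equation}\label{eq:inteq}
\int_t^TD_s\,\E\Big[f\big(w(t)Y_{s-t}\big)\one_{\{w(t)Y_{s-t}>w(s)\}}\Big]ds=0,\qquad 0\le t<T.
\end{equation}
\item[(iii)] If $T=\infty$ and $\lambda$ is constant, then $z^*$ is constant. With $r_1=r_1(\lambda)$, it is the unique root in $(0,\bar z]$ of
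\begin{equation}\label{eq:root}
r_1z-(r_1-1)(1-\alpha)=\big(1-\nu^{\gamma_1+r_1(1-\gamma_1)}\big)\Big(1-\frac{\alpha\beta_1(r_1-1)}{r_1-\beta_1}\Big)z^{r_1}.
\end{equation}
\item[(iv)] If $\lambda$ is nondecreasing, so is $z^*$. If $T<\infty$ or $\lambda_t\to\infty$, then $z^*(t)\to1-\alpha$ as $t\uparrow T$.
\end{itemize}
\end{proposition}
\begin{proof}See Section \ref{sec:pf-det}.\end{proof}

The dual value can be computed from $z^*$ by lognormal integrals that involve no running maximum. Put
\[
\hU(s,y,h)=\tU\Big(y,\ h\vee\big(z^*(s)/y\big)^{\frac1{1-\gamma_0}}\Big),\qquad
m(t)=\frac1{G_t}\int_{(t,T]}e^{(\psi(\beta_2)-\rho)(s-t)}dF_s.
\]
With $g=-v_y$, define the wealth boundaries
\begin{align*}
x_{\rm bound}(t,h)&=\nu ha(t),& x_{\rm low}(t,h)&=g(t,\nu^{\gamma_1-1}h^{\gamma_0-1},h),\\
x_{\rm aggr}(t,h)&=g(t,h^{\gamma_0-1},h),& x_{\rm lavs}(t,h)&=g(t,z^*(t)h^{\gamma_0-1},h),
\end{align*}
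where $x_{\rm low}=0$ if $\nu=0$.

\begin{theorem}\label{thm:feedback}
Let $\lambda$ be deterministic and let Assumption (A) hold. Then
\begin{equation}\label{eq:v}
v(t,y,h)=\int_t^T\frac{D_s}{D_t}\,\E\big[\hU(s,yY_{s-t},h)\big]ds+m(t)\tV(y).
\end{equation}
The functions $v,v_y,v_h,v_{yy},v_{yh}$ are continuous on $[0,T)\times(0,\infty)^2$, with $v_{yy}>0$ and $v_h\le0$. On the boundary $yh^{1-\gamma_0}=z^*(t)$ we have $v_h=v_{yh}=0$. If $\lambda$ is continuous, $v$ is a classical solution of \eqref{eq:HJB}.

The map $g(t,\cdot,h)$ has an inverse $\hat y=\hat y(t,x,h)$ on $x>x_{\rm bound}(t,h)$. The optimal controls are the following functions of $(t,x,h)=(t,X_t^*,H_t^*)$, $t<T$:
\begin{gather*}
c^*=\begin{cases}
\nu h,&x_{\rm bound}<x\le x_{\rm low},\\
h^{\alpha\beta_1}\hat y^{\beta_1-1},&x_{\rm low}<x<x_{\rm aggr},\\
h,&x_{\rm aggr}\le x\le x_{\rm lavs},
\end{cases}\\
\pi^*=\hat y\,v_{yy}(t,\hat y,h)(\sigma_t^\top)^{-1}\theta,\qquad b^*=(\hat y/K)^{\beta_2-1}.
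\end{gather*}
After a possible jump at time zero, $H^*$ is continuous. We have $X_t^*\le x_{\rm lavs}(t,H_t^*)$, and $H^*$ increases only when equality holds.
\end{theorem}
\begin{proof}See Section \ref{sec:pf-feedback}.\end{proof}

\begin{corollary}\label{cor:LYZ}
In the model of \cite{LYZ}, let $h>0$ and $x>\nu h/(r+\lambda)$. The value is finite if and only if
\[
\max\{(1-\alpha)\gamma_1,\gamma_2\}<-r_2(\lambda)/r_1(\lambda).
\]
In this case the optimal strategy is \eqref{eq:policy}, with $y=y^*$ and $z^*$ given by \eqref{eq:root}. The strategy of \cite[Theorem 3.1]{LYZ} is strictly suboptimal.
\end{corollary}
\begin{proof}
Assumption (A) says that $\beta_0,\beta_2>r_2(\lambda)$. This is the stated inequality, because $r_1+r_2=1$ when $\rho=r$. The strategy of \cite{LYZ} is \eqref{eq:policy} for some $y$, with $\bar z$ in place of $z^*$. If it were optimal, uniqueness of the bequest would give $y=y^*$. Uniqueness of the peak process would then give $z^*=\bar z$, contrary to Proposition \ref{prop:det}(i).
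\end{proof}

\begin{remark}
The step that fails in \cite{LYZ} is the inequality in their (3.22), which requires the myopic peak process to maximize $\Gamma_y$. The corresponding gap in \cite{GHR} was identified in \cite{KW}. For $\nu=0$, equation \eqref{eq:root} is \cite[(3.10)]{KW} with $\lambda$ added to both rates. By Proposition \ref{prop:det}(iv), the myopic threshold is recovered in the limit of a vanishing remaining lifetime.
\end{remark}

\section{Numerical Illustrations}\label{sec:num}

We take the parameters of \cite{LYZ}: $r=\rho=0.05$, $\kappa=0.2$, $\nu=0.2$, $\gamma_1=0.5$ and $\alpha=0.7$. The myopic threshold is $0.3$ for every $\lambda$. Equation \eqref{eq:root} gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\lambda$&0.01&0.03&0.07&0.19&0.55\\\hline
$r_1(\lambda)$&2.303&2.562&3&4&6\\
$z^*$&0.180&0.190&0.204&0.226&0.250
\end{tabular}
\end{center}
At $\lambda=0.03$ and a given marginal utility of wealth, a new peak is set at $(z^*/0.3)^{1/0.85}\approx58\%$ of the myopic level. By Proposition \ref{prop:threshold}(iii), the table also gives bounds under ageing. Under any increasing force of mortality, an agent whose current force is $0.07$ has a threshold between $0.203$ and $0.3$.

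\section{Conclusion}\label{sec:concl}

In a complete market with constant interest rate and market price of risk, one threshold process describes when a shortfall averse agent raises her standard of living. This holds for deterministic and for hedgeable random mortality, on finite and infinite horizons. Our proof uses that $Y$ is a geometric Brownian motion. It therefore leaves open unhedgeable mortality risk, time-varying insurance loadings and a time-varying Sharpe ratio.

\section{Proofs}\label{sec:proofs}

\subsection{Two inequalities for stopped geometric Brownian motion}

Part (ii) of the next lemma takes the place of concavity. It is related to a classical fact from the theory of Skorokhod embedding \cite{CW}: the expected local time of a stopped Brownian motion decreases away from the starting point.

\begin{lemma}\label{lem:key}
Let $\xi\le\tau\le T$ be stopping times.
\begin{itemize}
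\item[(i)] $\E\int_\xi^\tau D_t(Y_t/Y_\xi)\,dt\le C_0\,\E\int_\xi^\tau D_t\,dt$.
\item[(ii)] If $0<k<k'$ and $k'Y_\xi\le\bar z$ on $\{\xi<\tau\}$, then
\[
\E\int_\xi^\tau D_t\big(f(k'Y_t)-f(kY_t)\big)dt\ \ge\ (k'-k)\,\E\int_\xi^\tau D_tY_t\one_{\{k'Y_t<\bar z\}}dt.
\]
The right side is positive if $\PP(\xi<\tau)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A$ be adapted, right-continuous and nonincreasing, with values in $[0,1]$. On $\{\xi<\tau\}$, let $(Q_t)_{t\ge\xi}$ be a nonnegative It\^o process with $Q_\xi=0$ and drift $\mu_t$. Integration by parts gives
\[
\int_\xi^tA_{s-}\,dQ_s=A_tQ_t-\int_{(\xi,t]}Q_s\,dA_s\ge0 .
\]
Localizing the martingale part and using dominated convergence, we obtain
\begin{equation}\label{eq:principle}
\E\int_\xi^\tau A_t\mu_t\,dt\ge0\qquad\text{whenever }\ \E\int_\xi^\tau A_t|\mu_t|\,dt<\infty .
\end{equation}
In both applications below, the integrability holds because $e^{-(\rho-r)t}Y_t$ is a martingale and $r,\rho>0$.

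(i) With $r_2=r_2(0)$, let $\Psi_1(z)=z/r-z^{r_2}/(rr_2)-C_0/\rho$. This function is convex and $\Psi_1(1)=\Psi_1'(1)=0$, so it is nonnegative. Also $(\LL-\rho)\Psi_1(z)=C_0-z$. Apply \eqref{eq:principle} with $A=G$ and $Q_t=e^{-\rho t}\Psi_1(Y_t/Y_\xi)$.

(ii) With $\eta=2(\rho-r)/\kappa^2-1$, let
\[
\Psi_2(z)=\frac2{\kappa^2}z^{-\eta}\int_0^zq^{\eta-1}f^+(q)\,dq .
\]
Then $\Psi_2\ge0$, $\Psi_2=0$ on $(0,\bar z]$, and $z\Psi_2'+\eta\Psi_2=2f^+/\kappa^2$. Thus $\Psi_2'$ is locally Lipschitz, so It\^o's formula applies, and $\LL\Psi_2(z)=z(f^+)'(z)$ outside a finite set. For $q\in[k,k']$, apply \eqref{eq:principle} with $A=D$ and $Q_t=\Psi_2(qY_t)$. This gives $\E\int_\xi^\tau D_tY_t(f^+)'(qY_t)dt\ge0$. Since $f'=(f^+)'+\one_{(0,\bar z)}$ outside a finite set,
\[
\E\int_\xi^\tau D_tY_tf'(qY_t)\,dt\ge\E\int_\xi^\tau D_tY_t\one_{\{k'Y_t<\bar z\}}dt .
\]
Now integrate over $q\in[k,k']$. For the last claim, note that $D>0$ on $[0,T)$ and that $Y$ spends positive time below $Y_\xi$ in every right neighbourhood of $\xi$.
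\end{proof}

\subsection{Proof of Proposition \ref{prop:threshold}}\label{sec:pf-threshold}

The process $I_t^k=\int_0^tD_sf(kY_s)ds$ is continuous on $[0,T]$, and $\E\sup_t|I_t^k|\le1/\rho+k/r$. We use the following standard facts about such rewards \cite[Appendix D]{KS}. The Snell envelope is $I^k+\Phi^k=N-\Lambda$, where $N$ is a uniformly integrable martingale, and $\Lambda$ is continuous, nondecreasing, null at zero and flat off $\{\Phi^k=0\}$. Formula \eqref{eq:Phi} holds at stopping times, and $\tau_k^0=\inf\{t:\Phi_t^k=0\}\wedge T$ is the smallest optimal time. As the filtration is Brownian, $\Phi^k$ is continuous.

If $L$ is the Lipschitz constant of $f$, then $|\Phi_t^k-\Phi_t^{k'}|\le L|k-k'|Y_t/r$. Extending from rational $k$ therefore gives a jointly continuous version.

(i) Fix $t$, $k<k'$, a stopping time $\tau\ge t$ and an event $E\in\mathcal F_t$. Apply Lemma \ref{lem:key} with $\xi=t$ and the stopping time equal to $\tau$ on $E$ and to $t$ elsewhere. If $E\subset\{kY_t\le\underline z\}$, then part (i) and $f(z)\le z-\bar z$ give
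\[
\E\big[\one_E(I_\tau^k-I_t^k)\big]\le\E\Big[\one_E\int_t^\tau D_s\big(\underline z\,Y_s/Y_t-\bar z\big)ds\Big]\le0 .
\]
If $E\subset\{k'Y_t\le\bar z\}$, part (ii) gives $\E[\one_E(I_\tau^k-I_t^k)]\le\E[\one_E(I_\tau^{k'}-I_t^{k'})]$. Consequently,
\[
\Phi_t^k=0\ \text{ if }kY_t\le\underline z,\qquad\quad 0\le\Phi_t^k\le\Phi_t^{k'}\ \text{ if }k<k'\text{ and }k'Y_t\le\bar z .
\]
By joint continuity, these relations hold for all $t,k,k'$ outside one null set. So the zero set in (i) is an interval $(0,z_t^*]$ with $z_t^*\ge\underline z$. For $z\le\bar z$, the set $\{z^*\ge z\}$ is the zero set of the continuous adapted process $\Phi^{z/Y_t}_t$. Hence $z^*$ is predictable and upper semicontinuous.

(ii) At a stopping time before $T$ at which $kY>\bar z$, waiting until $kY$ returns to $\bar z$ (or until $T$) earns a positive reward. Thus $kY_{\tau_k^0}\le\bar z$ on $\{\tau_k^0<T\}$, and (i) shows that $\tau_k^0=\tau_k$ a.s.

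Let $\tau$ be optimal for $\Phi_0^k$, let $k'>k$, and put $\xi=\tau\wedge\tau_{k'}$. On $\{\xi<\tau\}$ we have $k'Y_\xi\le\bar z$ and $\Phi_\xi^{k'}=0$. If this event had positive probability, Lemma \ref{lem:key}(ii) would give
\[
\E[I_\tau^k-I_\xi^k]<\E[I_\tau^{k'}-I_\xi^{k'}]\le0,
\]
contradicting the optimality of $\tau$.

(iii) Let $G'$ be the new survival process. The ratio $R=G'/G$ on $[0,T)$ is right-continuous and nonincreasing, with values in $[0,1]$. So $R_s=\int_0^1\one_{\{s<\zeta_q\}}dq$, where $\zeta_q=\inf\{s:R_s\le q\}\wedge T$. For $\tau\ge t$,
\[
\E_t\int_t^\tau R_sD_sf(kY_s)ds=\int_0^1\E_t\big[I^k_{\tau\wedge(\zeta_q\vee t)}-I_t^k\big]dq\le\Phi_t^k .
\]
The new value therefore vanishes wherever $\Phi_t^k$ does. (Comparisons of this kind between discount functions are studied in \cite{QS}.)\qed

\subsection{Proof of the verification theorem}\label{sec:pf-main}

Let $P_t=\max_{s\le t}Y_s^{-1/(1-\gamma_0)}$ and $\Xi_n=\E\int_0^TD_t(P_t\wedge n)^{\gamma_0}dt$ for $n\ge1$.

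\begin{lemma}\label{lem:max}
If $\gamma_0>0$, then $\E\int_0^TM_t(P_t\wedge n)dt\le C_0\Xi_n/\gamma_0$. For either sign of $\gamma_0$, Assumption (A) implies $\E\int_0^TM_tP_t\,dt<\infty$.
\end{lemma}
\begin{proof}
For $\ell>0$, let $\xi=\inf\{t:P_t\ge\ell\}\wedge T$. Then $Y_\xi\le\ell^{\gamma_0-1}$ on $\{\xi<T\}$, and Lemma \ref{lem:key}(i) gives
\[
\E\int_0^TM_t\one_{\{P_t\ge\ell\}}dt\le C_0\,\ell^{\gamma_0-1}\,\E\int_0^TD_t\one_{\{P_t\ge\ell\}}dt .
\]
If $\gamma_0<0$, integration over $\ell>1$ yields $\E\int_0^TMP\,dt\le a+C_0/(\rho|\gamma_0|)$. If $\gamma_0>0$, integration over $(0,n)$ yields the first claim. H\"older's inequality then gives
\[
\Xi_n\le\big(C_0\Xi_n/\gamma_0\big)^{\gamma_0}\Big(\E\int_0^TD_tY_t^{\beta_0}dt\Big)^{1-\gamma_0}.
\]
Each $\Xi_n$ is finite, so the sequence is bounded under Assumption (A). Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dual}
Under Assumption (A), $\Gamma_y(H^y)$ is finite and $H^y$ is the $dt\,d\PP$-a.e.\ unique maximizer of $\Gamma_y$. Moreover, $H_t^y=h\vee\sup_{s\le t}c_s^y$.
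\end{lemma}
\begin{proof}
Write $k(\ell)=y\ell^{1-\gamma_0}$. By upper semicontinuity, the maximum in \eqref{eq:policy} is attained and $H^y$ is right-continuous. For $\ell>h$ and $t<T$ we have $\{H_t^y\ge\ell\}=\{\tau_{k(\ell)}\le t\}$, so $H^y$ is adapted. Suppose that $H_t^y>h$ and that $s\le t$ attains the maximum. Then $H_s^y=H_t^y$ and $yY_s(H_s^y)^{1-\gamma_0}=z_s^*<1$, so $c_s^y=H_t^y$. Together with $c^y\le H^y$, this proves the last claim.

Since $U(h,h)-hy\le\tU(y,h)\le U(h,h)$, the value $\Gamma_y(h)$ of the constant process is finite. Also $f^-\le\one_{(0,1]}$, whence
\begin{equation}\label{eq:fubini}
\int_h^\infty\ell^{\gamma_0-1}f^-\big(k(\ell)Y_t\big)d\ell\le\frac{h^{\gamma_0}+(yY_t)^{\beta_0}}{|\gamma_0|}.
\end{equation}
The right side is integrable for $D_t\,dt\,d\PP$. Given a competitor $H$, let $\xi_\ell=\inf\{t<T:H_t\ge\ell\}\wedge T$. By \eqref{eq:f}, \eqref{eq:fubini} and Fubini's theorem,
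\begin{equation}\label{eq:layers}
\Gamma_y(H)=\Gamma_y(h)+\int_h^\infty\ell^{\gamma_0-1}\,\E\big[I^{k(\ell)}_{\xi_\ell}-I^{k(\ell)}_T\big]d\ell\ \in[-\infty,\infty).
\end{equation}
For $H=H^y$ we have $\xi_\ell=\tau_{k(\ell)}$, which maximizes the integrand for every $\ell$. So $H^y$ is optimal, and $\Gamma_y(h)\le\Gamma_y(H^y)<\infty$.

If $H$ is also optimal, then $\xi_\ell$ is optimal for $\Phi_0^{k(\ell)}$ for a.e.\ $\ell$. By Proposition \ref{prop:threshold}(ii), $\tau_{k(\ell)}\le\xi_\ell\le\lim_{k'\downarrow k(\ell)}\tau_{k'}$ a.s.\ for these $\ell$. On each path, the monotone map $k\mapsto\tau_k$ has at most countably many jumps. Hence $\xi_\ell=\tau_{k(\ell)}$ holds $d\ell\,d\PP$-a.e., and so $H=H^y$ holds $dt\,d\PP$-a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: optimality and uniqueness.} Let Assumption (A) hold. Let $(c,b)$ satisfy the drawdown constraint and have finite cost, and let $H$ be its peak process. By the definitions of $\tU,\tV$ and Lemma \ref{lem:dual},
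\begin{equation}\label{eq:weak}
J(c,b)-y\K(c,b)\le\Gamma_y(H)+\E\int e^{-\rho t}\tV(yY_t)dF_t\le v(y,h).
\end{equation}
Both inequalities are equalities exactly when $H=H^y$, $c=c^y$ and $b=b^y$ almost everywhere.

Put $\chi(y)=\K(c^y,b^y)$. The bequest contributes a positive finite multiple of $y^{\beta_2-1}$ to $\chi(y)$. The rate $c_t^y$ is continuous in $y$, tends to $\nu h$ as $y\to\infty$, and satisfies
\[
\nu h\le c_t^y\le h+y^{-1/(1-\gamma_0)}P_t .
\]
By Lemma \ref{lem:max} and dominated convergence, $\chi$ is continuous, with $\chi>\nu ha$, $\chi(0+)=\infty$ and $\chi(\infty)=\nu ha$. Choose $y^*$ with $\chi(y^*)=x$. Then $(c^{y^*},b^{y^*})$ is admissible when financed as in \eqref{eq:X}.

By \eqref{eq:budget} and \eqref{eq:weak}, every admissible strategy satisfies $J\le v(y,h)+xy$ for all $y$. At $y=y^*$, equality holds exactly for $(c^{y^*},b^{y^*})$ with the peak $H^{y^*}$. The budget constraint then binds, so the portfolio is unique too. Distinct multipliers give distinct bequests. Hence $y^*$ is unique, and $\chi$ is strictly decreasing.

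By \eqref{eq:weak}, $v(\cdot,h)$ is a maximum of affine functions, and $-\chi(y)$ is a subgradient at $y$. This subgradient is continuous and strictly increasing. We have proved (ii), (iii) and the first half of (i).

\emph{Step 2: necessity of Assumption (A).} Let $\Delta=(x-\nu ha)/3$. It suffices to find pairs with $\K\le x$ and $J\to\infty$, since adding a constant to $b$ makes the cost equal to $x$.

Suppose that the first expectation in (A) is infinite. Then $\gamma_0>0$, because otherwise $Y^{\beta_0}\le1+Y$. As $P^{\gamma_0}\ge Y^{\beta_0}$, we have $\Xi_n\to\infty$. Let $\varepsilon_n=\gamma_0\Delta/(C_0\Xi_n)$ and $b=\Delta$. Set $c=\varepsilon_n(P\wedge n)$ where this exceeds $h$, and $c=\nu h$ elsewhere. The peak is $h\vee\varepsilon_n(P\wedge n)$, so the drawdown constraint holds. Lemma \ref{lem:max} gives $\K\le\nu ha+2\Delta$. The utility of consumption is at least $(\varepsilon_n^{\gamma_0}\Xi_n-h^{\gamma_0}/\rho)/\gamma_1$, which tends to infinity.

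Suppose that the second expectation is infinite. Then $\gamma_2>0$. Let $Z^n=Y^{\beta_2-1}\wedge n$ and $\Xi_n'=\E\int e^{-\rho t}(Z_t^n)^{\gamma_2}dF_t$, so that $\Xi'_n\to\infty$. Since $YZ^n\le(Z^n)^{\gamma_2}$, the bequest $b=\Delta Z^n/\Xi_n'$ costs at most $\Delta$. Its utility is $K\Delta^{\gamma_2}(\Xi_n')^{1-\gamma_2}/\gamma_2\to\infty$. Combine it with the constant rate $c=\min\{h,\nu h+\Delta/a\}$, which has finite utility.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}\label{sec:pf-det}

For stopping times $\tau$ with values in $[0,\infty]$, put
\[
j(t,z,\tau)=\E\int_0^\tau e^{-\rho s}G_{t+s}f(zY_s)\,ds,\qquad\phi(t,z)=\sup_\tau j(t,z,\tau).
\]
The function $\phi$ is continuous, because $f$ is Lipschitz and
\begin{equation}\label{eq:shift}
\int_0^\infty|G_{t+s}-G_{t'+s}|\,ds\le|t-t'|.
\end{equation}
The Markov property gives $\Phi_t^k=e^{-\rho t}\phi(t,kY_t)$. So $z^*$ is deterministic, and $\phi(t,z)=0$ if and only if $z\le z^*(t)$.

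Let $\vartheta_\varepsilon$ be the exit time of $\log Y$ from $(-\varepsilon,\varepsilon)$. It\^o's formula for $(\log Y)^2$ gives a constant $C_\varepsilon$ such that, for all bounded $\tau$,
\begin{equation}\label{eq:exit}
\PP(\vartheta_\varepsilon\le\tau)\le\varepsilon^{-2}\,\E\big[(\log Y_{\tau\wedge\vartheta_\varepsilon})^2\big]\le C_\varepsilon\,\E[\tau\wedge\vartheta_\varepsilon].
\end{equation}

(i) As $s\downarrow0$, we have $f(\bar zY_s)=-\bar z\kappa W_s+O(s)$ in $L^1$. For $\tau=\delta+\delta\one_{\{W_\delta<0\}}$ we have $\E\int_0^\tau(-W_s)ds=\delta^{3/2}/\sqrt{2\pi}$. Since $G$ is continuous at $t$,
\[
j(t,\bar z,\tau)=G_t\bar z\kappa\,\delta^{3/2}/\sqrt{2\pi}+o(\delta^{3/2}),
\]
which is positive for small $\delta$. Thus $z^*(t)<\bar z$.

To prove continuity, we compare the variations of $j$ in $z$ and in $t$, in the spirit of De Angelis and Stabile \cite{DS}. Fix $t_1\ge0$ and $\delta>0$ with $t_1+\delta<T$. By upper semicontinuity, $z^*\le e^{-\varepsilon}\bar z$ on $[0,t_1]$ for some $\varepsilon>0$. Let $t,t'\le t_1$ and $z<z'\le e^{-\varepsilon}\bar z$. By \eqref{eq:exit}, $\E[\tau\wedge\delta]\le(1+\delta C_\varepsilon)\E[\tau\wedge\delta\wedge\vartheta_\varepsilon]$. Lemma \ref{lem:key}(ii), applied to the agent alive at $t'$, therefore gives
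\begin{equation}\label{eq:space}
j(t',z',\tau)-j(t',z,\tau)\ge c_1(z'-z)\,\E[\tau\wedge\delta],\qquad c_1=\frac{e^{-\rho\delta-\varepsilon}G_{t_1+\delta}}{1+\delta C_\varepsilon}.
\end{equation}
Next let $\varphi(s)=\E[e^{-\rho s}(1+Y_s)\one_{\{\tau>s\}}]$. This function is nonincreasing, since $e^{-\rho s}(1+Y_s)$ is a positive supermartingale. Lemma \ref{lem:key}(i) with zero mortality and horizon $\delta$ gives
\[
\delta\varphi(\delta)\le\int_0^\delta\varphi(s)ds\le(1+C_0)\E[\tau\wedge\delta].
\]
Use $|f(zY_s)|\le1+Y_s$, split the time integral at $\delta$, and apply \eqref{eq:shift} to the second part. We obtain
\begin{equation}\label{eq:time}
|j(t',z,\tau)-j(t,z,\tau)|\le(1+C_0)\,\varpi\,\E[\tau\wedge\delta],\qquad\varpi=\sup_{s\le\delta}|G_{t+s}-G_{t'+s}|+\frac{|t-t'|}\delta .
\end{equation}
Now suppose that $z^*(t)<z<z'=z^*(t')$. Choose $\tau$ with $j(t,z,\tau)>0$. Then $\E[\tau\wedge\delta]>0$ and $j(t',z',\tau)\le0$, so \eqref{eq:space} and \eqref{eq:time} give $c_1(z'-z)\le(1+C_0)\varpi$. Letting $z\downarrow z^*(t)$ and using symmetry,
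\[
|z^*(t)-z^*(t')|\le(1+C_0)\varpi/c_1 .
\]
This proves both regularity claims.

(ii) For a continuous $w:[0,T)\to(0,\bar z]$, put
\[
\phi^w(t,z)=\E\int_0^{T-t}e^{-\rho s}G_{t+s}f(zY_s)\one_{\{zY_s>w(t+s)\}}ds .
\]
Equation \eqref{eq:inteq} says that $\phi^w$ vanishes on the graph of $w$. We first show that
\begin{equation}\label{eq:premium}
\phi=\phi^{z^*}.
\end{equation}
By shifting time, it suffices to consider $t=0$. Recall the decomposition $I^k+\Phi^k=N-\Lambda$. By \eqref{eq:Phi}, the process $\Phi^k+\int_0^\cdot Df^+(kY)ds$ is a submartingale. Hence $d\Lambda\le Df^-(kY)ds$, and $\Lambda$ does not charge the Lebesgue null set $\{s:kY_s=z^*(s)\}$. It is flat on $\{kY>z^*\}$. On each component of the open set $\{kY<z^*\}$ we have $\Phi^k=0$. There $N$ has finite variation and is thus constant, so $d\Lambda=-Df(kY)ds$. Since $\Phi_T^k=0$, we get $\phi(0,k)=\E[I_T^k+\Lambda_T]=\phi^{z^*}(0,k)$. In particular, $z^*$ solves \eqref{eq:inteq}.

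For uniqueness we adapt the argument of Peskir \cite{Peskir}. Let $w$ be a solution. For $\tau\le T-t$, the strong Markov property gives
\[
\phi^w(t,z)=\E\Big[\int_0^\tau e^{-\rho s}G_{t+s}f(zY_s)\one_{\{zY_s>w(t+s)\}}ds+e^{-\rho\tau}\phi^w(t+\tau,zY_\tau)\one_{\{\tau<T-t\}}\Big].
\]
First let $\tau$ be the hitting time of the graph of $w$, capped at $T-t$. Then $\phi^w(t,z)$ equals $0$ if $z\le w(t)$, and equals $j(t,z,\tau)$ otherwise. So $\phi^w\le\phi$.

Suppose that $w(t)<z^*(t)$. Take $z=w(t)$, and let $\tau$ be the hitting time of the graph of $z^*$, capped at $T-t$. The last term above is nonpositive, and $f(zY_s)<0$ before $\tau$. With positive probability, the path spends positive time between the two graphs before $\tau$. This gives $\phi^w(t,w(t))<0$, a contradiction. Hence $w\ge z^*$, and \eqref{eq:premium} yields
\[
0\ge\phi^w(0,z)-\phi(0,z)=\E\int_0^TD_s(\bar z-zY_s)\one_{\{z^*(s)<zY_s\le w(s)\}}ds .
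\]
By continuity, $w=z^*$.

(iii) The data do not change with $t$, so $z^*$ is constant. By the formula for the resolvent of $Y$, a constant $z\le\bar z$ solves \eqref{eq:inteq} if and only if $\int_z^\infty q^{-r_1-1}f(q)dq=0$. Put $\nu_1=\nu^{\gamma_1+r_1(1-\gamma_1)}$. Integration by parts gives
\[
r_1\int_z^\infty q^{-r_1-1}f(q)\,dq=z^{-r_1}(z-\bar z)+\frac{z^{1-r_1}-1}{r_1-1}+\frac{\alpha\beta_1(1-\nu_1)}{r_1-\beta_1}+\frac{\nu_1}{r_1-1}.
\]
Multiplying by $(r_1-1)z^{r_1}$ yields \eqref{eq:root}. The root is unique by (ii).

(iv) Monotonicity follows from Proposition \ref{prop:threshold}(iii), applied to the data $(\lambda_{t+\cdot},T-t)$ for two values of $t$. Let $T=\infty$ and $\lambda_t\to\infty$. The right side of \eqref{eq:root} is nonnegative. So, for each $l>0$, comparison with the constant force $l$ gives $z^*(t)\ge\bar z(1-1/r_1(l))$ for large $t$. This bound tends to $\bar z$ as $l\to\infty$.

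Let $T<\infty$. By comparison we may assume that $\lambda=0$. Fix $z<\bar z$ and $\varepsilon>0$ with $ze^\varepsilon<\bar z$. For $\tau\le T-t\le1$, split the integral at $\vartheta_\varepsilon$ and use $f(zY)\le zY$ afterwards:
\[
j(t,z,\tau)\le-e^{-\rho}(\bar z-ze^\varepsilon)\,\E[\tau\wedge\vartheta_\varepsilon]+(T-t)\,\PP(\vartheta_\varepsilon\le\tau).
\]
By \eqref{eq:exit}, this is nonpositive for all $\tau$ once $T-t$ is small. Then $z^*(t)\ge z$.\qed

\subsection{Proof of Theorem \ref{thm:feedback}}\label{sec:pf-feedback}

Assumption (A) carries over to the data $(\lambda_{t+\cdot},T-t)$, so it suffices to prove \eqref{eq:v} at $t=0$. By \eqref{eq:premium},
\[
\E[I_{\tau_k}^k-I_T^k]=-\E\int_0^TD_sf(kY_s)\one_{\{kY_s\le z^*(s)\}}ds .
\]
Insert this into \eqref{eq:layers} and integrate over $\ell$ using \eqref{eq:f}. The result is $\Gamma_y(H^y)=\E\int_0^TD_s\hU(s,yY_s,h)ds$, which gives \eqref{eq:v}.

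\emph{Regularity.} We have $\hU=\tU$ where $yh^{1-\gamma_0}\ge z^*(s)$, and $\hU=(1/\gamma_1-z^*(s))(y/z^*(s))^{\beta_0}$ elsewhere. Thus $\hU$ is continuous, locally Lipschitz in $(y,h)$ uniformly in $s$, and $C^1$ in $(y,h)$ off the boundary. Let $\Upsilon$ be any of $\hU$, $y\hU_y$ and $\hU_h$. Then $|\Upsilon|\le C(1+y+y^{\beta_0})$, with $C$ locally bounded in $h$. For $q>0$, the expectation $\E\Upsilon(s,yY_q,h)$ and its derivative
\[
y\partial_y\E\Upsilon(s,yY_q,h)=-\frac{\E[\Upsilon(s,yY_q,h)W_q]}{\kappa q}
\]
are continuous in $(q,y,h)$, as one sees from the lognormal density. Moreover,
\[
q^{-1}\E\big[Y_q^\eta|W_q|\big]\le e^{\psi(\eta)q}\big(q^{-1/2}+\kappa|\eta|\big),\qquad\int_0^TD_se^{\psi(\eta)s}ds<\infty\quad\text{for }\eta\in\{0,1,\beta_0\}.
\]
So, with $q=s-t$, the integrals of both quantities against $D_sds$ converge locally uniformly in $(t,y,h)$. Differentiating \eqref{eq:v} once through $\hU$ and once through the density shows that $v,v_y,v_h,v_{yy}$ and $\partial_yv_h$ are continuous. By Schwarz's theorem, $\partial_hv_y$ exists and equals $\partial_yv_h$.

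The first term of \eqref{eq:v} is convex in $y$, being a supremum of convex functions. As $m(t)>0$, we get $v_{yy}>0$. By \eqref{eq:f} and \eqref{eq:premium},
\[
v_h(t,y,h)=-h^{\gamma_0-1}\phi(t,yh^{1-\gamma_0})/G_t\le0 .
\]
This vanishes for $yh^{1-\gamma_0}\le z^*(t)$, so $v_h=v_{yh}=0$ on the boundary.

Let $\lambda$ be continuous. The heat potential of a continuous source that is locally Lipschitz in space and of exponential growth is a classical solution of the inhomogeneous equation \cite[Chapter 1]{Friedman}. We apply this in the variable $\log y$ on compact time intervals, and differentiate $m$ directly. This gives
\[
v_t+\LL v-(\rho+\lambda_t)v+\hU+\lambda_t\tV=0 .
\]
Since $f\le0$ on $(0,\bar z]$, we have $\hU\ge\tU$, with equality where $yh^{1-\gamma_0}\ge z^*(t)$. This proves \eqref{eq:HJB}.

\emph{Feedback form.} By Step 1 of the proof of Theorem \ref{thm:main}, $g(t,\cdot,h)$ is a decreasing bijection onto $(\nu ha(t),\infty)$. Let $Y^*=y^*Y$. Formula \eqref{eq:X}, the Markov property and Theorem \ref{thm:main}(iii) give $X_t^*=g(t,Y_t^*,H_t^*)$. Hence $Y_t^*=\hat y(t,X_t^*,H_t^*)$. The claims on $c^*$, $b^*$ and $H^*$ now follow from \eqref{eq:policy} and the continuity of $z^*$.

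For the portfolio we use the chain rule of Gozzi and Russo \cite{GR}. Let $Z$ be a continuous semimartingale with local martingale part $N$, and let $g$ and its space gradient be continuous. Then $g(t,Z_t)-\int_0^t\nabla g(s,Z_s)dN_s$ has zero covariation with every continuous local martingale. With $Z=(Y^*,H^*)$, the local martingale part of $X^*$ is therefore $\int Y^*v_{yy}\,\theta^\top dB$. Comparison with \eqref{eq:wealth} gives $\sigma_t^\top\pi_t^*=Y_t^*v_{yy}(t,Y_t^*,H_t^*)\theta$.\qed

\end{document}
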